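# Dispersion Depth Functions with Breakdown Point above One Third

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang extended Tukey's depth to dispersion matrices by applying a bounded monotone score either to centred observations or to pairwise differences. The exact asymptotic breakdown points of the deepest matrices are found here for all continuous scores of this kind. The results hold in every dimension $p\ge2$ at elliptic models with a positive unimodal marginal density; in the first construction the centre is assumed known. With a known centre the best value is $2/5$, whereas no tuning of the indicator score, which gives the scatter halfspace depth, exceeds $1/3$. With pairwise differences, where Zhang's lower bound is at most $0.184$, the best value lies between $\sqrt2-1$ and $0.433$. A one-sided version of either depth attains $1/2$ with a continuous score. For continuous scores the bias below the breakdown point is bounded independently of the dimension.

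Key words and phrases: *Scatter halfspace depth, pairwise differences, breakdown point, implosion, projection pursuit.*

AMS subject classifications: *Primary 62G35; secondary 62H12.*

Short running title: *Breakdown of Dispersion Depth*

## 1. Introduction

The number $1/3$ recurs throughout the theory of halfspace depth. It is the breakdown point of Tukey's median under symmetry (Donoho and Gasko, 1992; Chen and Tyler, 2002). Zhang (2002) carried Tukey's idea over to dispersion. He measured the outlyingness of a matrix by the largest violation, over all one-dimensional projections, of an M-estimating equation for scale with score $g$. The location is removed either by centring or by taking pairwise differences. His lower bounds for the breakdown point of the deepest matrix are at most $1/3$ when the centre is known, and at most $1-\sqrt{2/3}\approx0.184$ for pairwise differences.

Later work has concentrated on the score $g(z)=\mathrm{sign}(|z|-1)$. Up to the treatment of ties, it gives the matrix depth of Chen, Gao and Ren (2018) and the scatter halfspace depth of Paindaveine and Van Bever (2018). Chen, Gao and Ren showed that the deepest matrix has the minimax error rate under contamination; see also Bočinec and Nagy (2025). Adrover and Ruiz (2025) obtained its maximum bias at the normal model with known centre, and proved that its breakdown point is exactly $1/3$. We know of no exact value for the other members of Zhang's family.

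This paper asks whether $1/3$ is a property of dispersion depth or only of the indicator score. There are reasons to expect that the rest of the family can do no better. The breakdown point of a univariate M-estimate of scale depends on the score only through $g(0)$ and $g(\infty)$ (Huber, 1981), and the same is true of Zhang's two bounds. For location, every bounded odd monotone score gives $1/3$ (Remark 3.2.1). Differencing increases the contaminated fraction, and it lowers the breakdown point of Tyler's functional from $1/p$ to $1-\sqrt{1-1/p}$ (Dümbgen and Tyler, 2005).

The expectation turns out to be wrong. We determine the breakdown point for every continuous bounded monotone score, with known centre or with pairwise differences, at elliptic models with a positive unimodal marginal density. With a known centre, a continuous score can be tuned to give $2/5$, however closely it approximates the indicator. With pairwise differences it can be tuned to give more than $\sqrt2-1\approx0.414$. Thus the construction with the weaker guarantee, which needs no knowledge of the location, has the higher optimal breakdown point. We also allow positive and negative violations of the estimating equation to have different weights. A continuous score can then reach $1/2$, while the indicator score with known centre still cannot pass $1/3$.

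Breakdown point $1/2$ is already available from other constructions, including S-estimates (Davies, 1987), projection estimates (Maronna, Stahel and Yohai, 1992) and generalized S-estimates (Roelant, Van Aelst and Croux, 2009). Our subject is what the maximization of a halfspace-type depth can achieve. The usual argument for such depths compares a degenerate matrix with one fixed competitor, and with a known centre it stops at $1/3$. We show instead that, for a continuous score, a bounded and nearly singular matrix is beaten by a perturbation of itself. For the explosion examples we adapt the familiar device of looking in directions almost orthogonal to a distant contamination (see Chen and Tyler, 2002; Adrover and Ruiz, 2025).

Section 2 defines the depth functions and the quantities that enter the answer. Section 3 gives the breakdown points, first for continuous scores and then for scores with jumps. Section 4 derives a finite sample error bound. All proofs are collected in Section 5.

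## 2. Dispersion depth functions

### 2.1. Scores, weights and outlyingness

Let $p\ge2$. By equivariance we may take the model distribution $F_o$ to be spherical about $0$. The following two conditions are assumed throughout.

$(F)$. The one-dimensional marginal of $F_o$ has a density $f$ which is positive, even, and nonincreasing on $(0,\infty)$.

$(G)$. The score $g$ is bounded, even, nondecreasing on $[0,\infty)$ and continuous at $0$, and $g(0)<0<g(\infty)$.

Condition $(F)$ covers the normal and multivariate $t$ distributions. After multiplying $g$ by a positive constant we can write
$$g=\alpha-k,\qquad 0<\alpha<1,$$
where $k$ is even and nonincreasing on $[0,\infty)$, with $k(0)=1$ and $k(\infty)=0$. We call $g$ an *indicator score* if $k(z)=1$ for $|z|<1$ and $k(z)=0$ for $|z|>1$. The value $k(1)\in[0,1]$ is arbitrary.

Let $X$ and $X'$ be independent with distribution $F$ on $R^p$. The two constructions are indexed by $m\in\{1,2\}$:
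$$Y_F=X\quad(m=1,\ \text{known centre}),\qquad Y_F=X-X'\quad(m=2,\ \text{pairwise differences}).$$
For a unit vector $a$, a number $s>0$ and a positive definite matrix $\Sigma$, put
$$K(a,s)=E\,k(a^\top Y_F/s),\qquad s_\Sigma(a)=\sqrt{a^\top\Sigma a},\qquad K_\Sigma(a)=K(a,s_\Sigma(a)).$$
The M-estimating equation in direction $a$ reads $K_\Sigma(a)=\alpha$. Given a weight $0\le w<1$, define the outlyingness
$$O(\Sigma,F)=\inf\{t\ge0:\ \alpha-(1-w)t\le K_\Sigma(a)\le\alpha+wt\ \text{ for all }\|a\|=1\},\tag{2.1}$$
with $\inf\emptyset=\infty$. The depth is $1/(1+O)$, and a *deepest matrix* is a minimizer of $O(\cdot,F)$ over the positive definite matrices. The depth regions are convex, because $K(a,\cdot)$ is monotone.

Special cases:

(1) For $w=1/2$ we have $O(\Sigma,F)=2\sup_a|E\,g(a^\top Y_F/s_\Sigma(a))|$. These are Zhang's outlyingness functions, up to the factor $2$.

(2) For $w=\alpha=1/2$, $m=1$ and an indicator score, the depth is equivalent to the scatter halfspace depth, apart from ties.

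(3) For $w=0$, a deepest matrix maximizes $\inf_aK_\Sigma(a)$ subject to $\sup_aK_\Sigma(a)\le\alpha$. We call this the *one-sided* version.

### 2.2. Breakdown and envelopes

Let $\mathcal N_\epsilon$ be the set of all distributions $(1-\epsilon)F_o+\epsilon H$. For $M\ge1$, let $\mathcal S_M$ be the set of symmetric matrices with all eigenvalues in $[1/M,M]$. Deepest matrices need not be unique, so we use a strong notion in each direction.

The depth *resists* $\epsilon$ if there are $M$ and $\delta>0$ such that, for all $F\in\mathcal N_\epsilon$,
$$O(\Sigma,F)\le\inf O(\cdot,F)+\delta\quad\Longrightarrow\quad\Sigma\in\mathcal S_M.\tag{2.2}$$
It *breaks down at* $\epsilon$ if for every $M$ there is an $F\in\mathcal N_\epsilon$ with no deepest matrix in $\mathcal S_M$.

The sets $\mathcal N_\epsilon$ increase with $\epsilon$. Hence resistance passes to smaller levels and breakdown to larger ones. We say that the *breakdown point* is $\epsilon^*$ if the depth resists every $\epsilon<\epsilon^*$ and breaks down at every $\epsilon>\epsilon^*$. In that case $\epsilon^*$ is the usual asymptotic breakdown point, whatever rule is used to select a deepest matrix.

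Let $Z,Z'$ be independent with density $f$, and put
$$\kappa_1(s)=E\,k(Z/s),\qquad\kappa_2(s)=E\,k((Z-Z')/s),\qquad\kappa_1(0)=\kappa_2(0)=0.$$
Define the envelopes
$$L_\epsilon(s)=(1-\epsilon)^m\kappa_m(s),\qquad
U_\epsilon(s)=\begin{cases}(1-\epsilon)\kappa_1(s)+\epsilon,&m=1,\\(1-\epsilon)^2\kappa_2(s)+2\epsilon(1-\epsilon)\kappa_1(s)+\epsilon^2,&m=2.\end{cases}$$

**Proposition 2.1.** (i) The functions $\kappa_1,\kappa_2$ are continuous, concave and strictly increasing from $0$ to $1$, and $\kappa_2\le\kappa_1$.

(ii) If $F\in\mathcal N_\epsilon$, then $L_\epsilon(s)\le K(a,s)\le U_\epsilon(s)$ for all $a$ and $s$.

(iii) For $0<\epsilon<1/2$ the equation $U_\epsilon(\sigma)=(1-\epsilon)^m$ has a unique root $\sigma_\epsilon>0$. The function
$$A(\epsilon)=(1-\epsilon)^m\{1-w+w\kappa_m(\sigma_\epsilon)\}$$
is continuous and strictly decreasing, with $A(0+)=1$. For $m=1$, $A(\epsilon)=1-(1+w)\epsilon$.

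The answer will be expressed through
$$\epsilon_o=\sup\{\epsilon\in(0,1/2):\ \epsilon^m<\alpha<A(\epsilon)\}.\tag{2.3}$$
The first inequality will govern implosion and the second explosion. Replacing $k(z)$ by $k(cz)$ does not change $\epsilon_o$. So the condition $\kappa_m(1)=\alpha$, which makes $I_p$ the unique deepest matrix at $F_o$, can always be arranged.

## 3. Breakdown points of the deepest matrices

### 3.1. Continuous scores

**Theorem 3.1.1.** Assume $(F)$ and $(G)$, and let $p\ge2$, $m\in\{1,2\}$ and $0\le w<1$. If $g$ is continuous, then
$$\epsilon^*=\epsilon_o.$$
For $\epsilon<\epsilon_o$, a deepest matrix exists at every $F\in\mathcal N_\epsilon$. The constants $M$ and $\delta$ in (2.2) depend only on $f,g,m,w$ and $\epsilon$, and not on $p$.

**Corollary.** Let the assumptions of Theorem 3.1.1 hold, with $g$ continuous.

(i) If $m=1$, then
$$\epsilon^*=\min\Big\{\alpha,\ \frac{1-\alpha}{1+w}\Big\}.$$
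For Zhang's depth ($w=1/2$) the maximum is $2/5$, attained at $\alpha=2/5$.

(ii) Let $m=2$ and $w=1/2$. For fixed $f$ and $k$, the maximum of $\epsilon^*$ over $\alpha$ is the unique root $\bar\epsilon$ of $A(\epsilon)=\epsilon^2$, and
$$\sqrt2-1<\bar\epsilon<0.433.$$
Moreover $\epsilon^*=\sqrt\alpha$ for $\alpha\le\bar\epsilon^{\,2}$. In particular, $\alpha=(\sqrt2-1)^2$ gives $\epsilon^*=\sqrt2-1$ for all $f$ and $k$.

(iii) If $w=0$ and $\alpha=2^{-m}$, then $\epsilon^*=1/2$.

**Remark 3.1.1.** For $w=0$, (2.3) becomes $\min\{\alpha^{1/m},1-\alpha^{1/m}\}$. This is the breakdown point of the corresponding univariate scale estimate (Huber, 1981; Croux, Rousseeuw and Hössjer, 1994), so the one-sided depth loses nothing in passing to $p$ dimensions. The bound $M$ given by our proof depends on the modulus of continuity of $g$, and we do not claim that it is numerically small.

### 3.2. Scores with jumps

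**Theorem 3.2.1.** Assume $(F)$ and $(G)$, with $g$ not necessarily continuous.

(i) The depth breaks down at every $\epsilon>\epsilon_o$.

(ii) If $w=1/2$ and $2\alpha\ge\epsilon_o^m+(1-\epsilon_o)^m$, then $\epsilon^*=\epsilon_o$. The last inequality holds whenever $\alpha\ge1/2$.

The evaluation of $\epsilon_o$ in the Corollary does not use continuity. Hence, for $w=1/2$, no score satisfying $(G)$ does better than $2/5$ with a known centre, or than $0.433$ with pairwise differences. The next result shows that continuity cannot be dropped from Theorem 3.1.1.

**Theorem 3.2.2.** Assume $(F)$. If $m=1$ and $g$ is an indicator score, then for all $0<\alpha<1$ and $0\le w<1$,
$$\epsilon^*=\min\Big\{\frac{\alpha}{2-w},\ \frac{1-\alpha}{1+w}\Big\}\le\frac13.$$

The case $\alpha=w=1/2$ at the normal model corresponds to Theorem 1 of Adrover and Ruiz (2025).

The table compares the exact values with Zhang's lower bounds, for $w=1/2$ at the normal model. There $\kappa_m(s)=2\Phi(s/\sqrt m)-1$ for the indicator, and $\kappa_m(s)=s/\sqrt{m+s^2}$ for $k(z)=e^{-z^2/2}$. The last three values of $\epsilon^*$ are rounded numerical evaluations of (2.3).

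| $m$ | $k$ | $\alpha$ | Zhang's bound | $\epsilon^*$ | Theorem |
|---|---|---|---|---|---|
| 1 | indicator | 1/2 | 1/3 | 1/3 | 3.2.2 |
| 1 | indicator | 2/5 | 1/4 | 4/15 | 3.2.2 |
| 1 | any continuous | 2/5 | 1/4 | 2/5 | 3.1.1 |
| 2 | indicator | 1/2 | 0.184 | 0.201 | 3.2.1 |
| 2 | indicator | 0.273 | 0.114 | 0.349 | 3.2.1 |
| 2 | $e^{-z^2/2}$ | 0.185 | 0.081 | 0.430 | 3.1.1 |

**Remark 3.2.1.** Continuity brings no such gain for location. Let $\psi$ be odd and nondecreasing with $\psi(\infty)=1$. Zhang proved the lower bound $1/3$ for the minimizer in $\theta$ of
$$\sup_{\|a\|=1}\big|E\,\psi\big(a^\top(X-\theta)/s(F^a)\big)\big|,$$
where $s(F^a)$ is a scale functional of the projected distribution. Suppose this functional is positive, unchanged by reflection, and bounded over $\mathcal N_\epsilon$ for each $\epsilon<1/2$. Then breakdown occurs at every $\epsilon>1/3$.

**Remark 3.2.2.** Centring at an estimated location is not treated here. The exact value for discontinuous scores not covered by Theorems 3.2.1(ii) and 3.2.2 is also left open.

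## 4. Relation with finite sample error

Property (2.2) covers approximate minimizers, and its constants do not depend on $p$. It therefore transfers to samples whose size is a constant multiple of the dimension. For data $x_1,\dots,x_n$, define $O_n$ by (2.1) with $K(a,s)$ replaced by
$$\frac1n\sum_ik(a^\top x_i/s)\quad(m=1),\qquad\binom n2^{-1}\sum_{i<j}k(a^\top(x_i-x_j)/s)\quad(m=2).$$
For matrices, $\|\cdot\|$ denotes the operator norm.

**Proposition 4.1.** Assume $(F)$ and $(G)$. Let $g$ be continuous with $\kappa_m(1)=\alpha$, and let $0<w<1$ and $0<\epsilon_1<\epsilon_o$. There is a constant $C$, depending only on $f,g,m,w,\epsilon_1$, with the following property. Let $\nu>0$ and $N\ge C(p+\nu)$, and draw $N$ independent points from $F_o$. With probability at least $1-e^{-\nu}$, for every dataset of size $n$ formed by adding arbitrary points with $\epsilon=1-N/n\le\epsilon_1$, the function $O_n$ has a minimizer, and every minimizer $\hat\Sigma$ satisfies
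$$\|\hat\Sigma-I_p\|+\|\hat\Sigma^{-1}-I_p\|\le C\Big(\epsilon+\sqrt{\frac{p+\nu}{N}}\Big).$$

The rate is the one that Chen, Gao and Ren (2018) proved to be minimax at the normal model. Their upper bound concerns $\hat\Sigma$ and is stated for $\epsilon<1/5$. Here the inverse is controlled as well, and any $\epsilon_1<1/2$ can be reached by taking $\alpha=2^{-m}$ and $w$ small.

## 5. Proofs of the main results

We drop the subscript $\epsilon$ from $L$ and $U$, and the argument $F$ from $O$, when they are fixed. The vectors $e_1,e_2$ are the first two coordinate vectors.

**Proof of Proposition 2.1:** We have $k=\int_0^1I_{[k>v]}\,dv$. For $0<v<1$, the set $\{k>v\}$ is a bounded symmetric interval of positive length. By $(F)$, the probability $P(|Z-c|\le x)$ is nonincreasing in $|c|$. Hence
$$E\,k((Z-c)/s)\le E\,k(Z/s)\quad\text{for all }c.\tag{5.1}$$
This holds for any variable with an even unimodal density, and it gives $\kappa_2\le\kappa_1$.

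Writing $f$ also as a mixture of indicators of symmetric intervals shows that the density of $Z-Z'$ is positive, even and nonincreasing on $(0,\infty)$. So the distribution functions of $|Z|$ and $|Z-Z'|$ are continuous, concave and strictly increasing on $[0,\infty)$. Integration over $v$ proves (i).

For $F=(1-\epsilon)F_o+\epsilon H$ we have
$$K(a,s)=L(s)+W(a,s)+B(a,s),\qquad B(a,s)=\epsilon^mE\,k(a^\top Y_H/s).$$
Here $W=0$ if $m=1$. If $m=2$, then $W$ is the contribution of pairs with one member from $F_o$ and one from $H$, and $0\le W\le2\epsilon(1-\epsilon)\kappa_1(s)$ by (5.1). This proves (ii). It also gives, since $W$ and $B$ are nondecreasing in $s$,
$$L(s)+B(a,s)\le K(a,s)\le\kappa_1(s)+B(a,s),\tag{5.2}$$
$$K(a,s')-K(a,s)\ge L(s')-L(s)\qquad(s'\ge s).\tag{5.3}$$

Put $r=\epsilon/(1-\epsilon)\in(0,1)$. The equation for $\sigma_\epsilon$ is
$$\kappa_1(\sigma)+r=1\quad(m=1),\qquad\kappa_2(\sigma)+2r\kappa_1(\sigma)+r^2=1\quad(m=2).\tag{5.4}$$
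By (i) it has a unique root. The root is continuous and strictly decreasing in $r$, and tends to $\infty$ as $r\to0$. Part (iii) follows. $\square$

The theorems rest on four lemmas. We first record two consequences of (2.1). For any $\Sigma$,
$$O(\Sigma)\ge\sup_aK_\Sigma(a)-\inf_aK_\Sigma(a).\tag{5.5}$$
For $t\ge0$ and $c>0$,
$$\alpha-(1-w)t+c\le K_\Sigma(a)\le\alpha+wt-c\ \text{ for all }a\quad\Longrightarrow\quad O(\Sigma)\le t-c.\tag{5.6}$$

Put $V_\epsilon=(1-w)U_\epsilon+wL_\epsilon$. This function is continuous and strictly increasing, with $V_\epsilon(0)=(1-w)\epsilon^m$ and $V_\epsilon(\sigma_\epsilon)=A(\epsilon)$. When $V_\epsilon(s)=\alpha$ has a positive root, we call it $s_\epsilon$ and set $t_\epsilon=U(s_\epsilon)-L(s_\epsilon)$. Then
$$L(s_\epsilon)=\alpha-(1-w)t_\epsilon,\qquad U(s_\epsilon)=\alpha+wt_\epsilon.\tag{5.7}$$
The first lemma is the usual comparison argument, made with the competitor $s_\epsilon^2I_p$.

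**Lemma 5.1.** Let $0<\epsilon<\epsilon_o$. Then $s_\epsilon$ exists, $U(s_\epsilon)<(1-\epsilon)^m$, and $\inf O\le t_\epsilon$ for all $F\in\mathcal N_\epsilon$. There are $S$ and $\delta>0$, independent of $F$ and $p$, such that $O(\Sigma)\le t_\epsilon+\delta$ implies $\lambda_{\max}(\Sigma)\le S^2$. If also $L(s_\epsilon)>\epsilon^m$, then the depth resists $\epsilon$.

*Proof.* Since $V_\epsilon(0)<\alpha<V_\epsilon(\sigma_\epsilon)$, the root exists and $s_\epsilon<\sigma_\epsilon$. Hence $U(s_\epsilon)<(1-\epsilon)^m$. Proposition 2.1(ii) and (5.7) give $O(s_\epsilon^2I_p)\le t_\epsilon$.

Suppose $O(\Sigma)\le t_\epsilon+\delta$. Taking for $a$ the extreme eigenvectors of $\Sigma$, we get
$$L\big(\sqrt{\lambda_{\max}}\big)\le U(s_\epsilon)+\delta,\qquad U\big(\sqrt{\lambda_{\min}}\big)\ge L(s_\epsilon)-\delta.$$
As $L(\infty)=(1-\epsilon)^m$ and $U(0)=\epsilon^m$, both claims follow for small $\delta$. $\square$

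The next lemma is the main step. If $\Sigma$ is nearly singular, then a lower bound on $K_\Sigma$ is almost met by the contamination alone, even in directions where $\Sigma$ is not small. In those directions the contribution of the model is therefore to spare. Put
$$\omega(\eta)=\sup_z\{k((1-\eta)z)-k(z)\},\qquad0<\eta<1.$$
If $k$ is continuous, then $x\mapsto k(e^x)$ is uniformly continuous, and so $\omega(\eta)\to0$ as $\eta\to0$.

**Lemma 5.2.** Let $g$ be continuous, $0<\tau\le S$ and $\zeta>0$. There is a $d>0$, depending only on $f,k,\tau,S,\zeta$, with the following property. Suppose that $F=(1-\epsilon)F_o+\epsilon H$ and
$$\lambda_{\max}(\Sigma)\le S^2,\qquad\lambda_{\min}(\Sigma)\le d^2,\qquad\inf_aK_\Sigma(a)\ge\ell.$$
Then $B(b,s_\Sigma(b))\ge\ell-\zeta$ for every unit vector $b$ with $s_\Sigma(b)\ge\tau$.

*Proof.* Choose $\eta\in(0,1/2)$ with $\omega(2\eta)\le\zeta/3$, an integer $J\ge3/\zeta$, and $R\ge2/\eta$ with $\kappa_1(2S/(R-1))\le\zeta/3$. Set $d=\eta\tau R^{-J}$.

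Let $e$ be a unit vector with $s_\Sigma(e)\le d$. Write $s=s_\Sigma(b)$, and put
$$v_j=b+R^je,\qquad j=1,\dots,J.$$
Then $\|v_j\|\ge R-1$. Since $s_\Sigma$ is a norm, $s_\Sigma(v_j)\le(1+\eta)s\le2S$. The upper bound in (5.2), applied in the direction $v_j/\|v_j\|$, gives
$$\ell\le\frac\zeta3+\epsilon^mE\,k\Big(\frac{v_j^\top Y_H}{(1+\eta)s}\Big).\tag{5.8}$$

Fix $y\in R^p$. If $|v_j^\top y|<(1-\eta)|b^\top y|$, then
$$\eta|b^\top y|<R^j|e^\top y|<2|b^\top y|.$$
Because $R\ge2/\eta$, this happens for at most one $j$. For every other $j$,
$$k\Big(\frac{v_j^\top y}{(1+\eta)s}\Big)\le k\Big((1-2\eta)\frac{b^\top y}{s}\Big)\le k\Big(\frac{b^\top y}{s}\Big)+\frac\zeta3.$$
Averaging (5.8) over $j$ therefore gives $\ell\le\zeta/3+B(b,s)+\zeta/3+1/J$. $\square$

**Lemma 5.3.** Let $g$ be continuous, $\epsilon^m<\alpha$ and $S<\infty$. There are $c,d>0$, independent of $F\in\mathcal N_\epsilon$ and of $p$, with the following property. If $O(\Sigma)<\infty$, $\lambda_{\max}(\Sigma)\le S^2$ and $\lambda_{\min}(\Sigma)\le d^2$, then $\inf O\le O(\Sigma)-c$.

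*Proof.* Since $U(0)=\epsilon^m<\alpha$, we can choose $\tau>0$ with $U(4\tau)<\alpha$. Enlarge $S$ so that $S\ge4\tau$. Put $\zeta=L(\tau)/3$, take $d$ from Lemma 5.2, and choose $\gamma\in(0,1)$ with $\omega(\gamma)\le\zeta$. Let
$$\tilde\Sigma=(1-\gamma)\Sigma+4\gamma\tau^2I_p.$$
Then $s_{\tilde\Sigma}(a)=h(s_\Sigma(a))$, where $h(s)=\{(1-\gamma)s^2+4\gamma\tau^2\}^{1/2}$. The map $h$ moves every $s\ne2\tau$ strictly towards $2\tau$. By compactness,
$$c=\min\Big\{\alpha-U(4\tau),\ \ \zeta,\ \min_{4\tau\le s\le S}[L(s)-L(h(s))],\ \min_{0\le s\le\tau}[L(h(s))-L(s)]\Big\}>0.$$

Let $t=O(\Sigma)$, $\ell=\alpha-(1-w)t$ and $u=\alpha+wt$, so that $\ell\le K_\Sigma\le u$. Fix a unit vector $a$ and write $s=s_\Sigma(a)$.

*Upper bound.* If $s\le4\tau$, then $K_{\tilde\Sigma}(a)\le U(4\tau)\le\alpha-c\le u-c$. If $s>4\tau$, then (5.3) gives $K_{\tilde\Sigma}(a)\le K_\Sigma(a)-c\le u-c$.

*Lower bound.* If $s<\tau$, then (5.3) gives $K_{\tilde\Sigma}(a)\ge K_\Sigma(a)+c\ge\ell+c$. If $s\ge\tau$, we use $h(s)\ge(1-\gamma)s$, then (5.2), then Lemma 5.2:
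$$K_{\tilde\Sigma}(a)\ge K(a,s)-\omega(\gamma)\ge L(\tau)+B(a,s)-\zeta\ge\ell+L(\tau)-2\zeta\ge\ell+c.$$

By (5.6), $O(\tilde\Sigma)\le t-c$. $\square$

The last lemma constructs contaminations that cause breakdown. It does not require continuity of $g$.

**Lemma 5.4.** The depth breaks down at $\epsilon\in(0,1)$ in each of the following cases:

(i) $\epsilon^m\ge\alpha$;

(ii) $s_\epsilon$ exists and $U(s_\epsilon)>(1-\epsilon)^m$.

*Proof.* (i) Let $H$ be the law of $\beta X_o$, where $X_o\sim F_o$ and $\beta>0$. Then $K(a,s)$ does not depend on $a$, and it increases continuously and strictly from $0$ to $1$. The only deepest matrix is therefore $s(\beta)^2I_p$, where $K(a,s(\beta))=\alpha$. For fixed $s>0$, as $\beta\to0$,
$$K(a,s)\ge L(s)+\epsilon^m\kappa_m(s/\beta)\to L(s)+\epsilon^m>\alpha.$$
Hence $s(\beta)\to0$.

(ii) Let $\xi$ be standard Cauchy, and put $q(x)=E\,k(x\xi)$ for $x\ge0$. The function $q$ is positive and nonincreasing, with $q(\infty)=0$. Choose $z_o>0$ with $k(z_o)\le1/2$. Then, for some $c_1\in(0,1)$,
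$$1-q(x)\ge\pi^{-1}\arctan(x/z_o)\ge c_1\min\{x,1\}.$$

Let $H$ be the law of $R\xi e_1$, and write $x=R|a_1|/s$. The difference of two independent copies of $\xi$ has the law of $2\xi$, so $B(a,s)=\epsilon^mq(mx)$. By (5.1) applied to $\xi$, $W(a,s)\le2\epsilon(1-\epsilon)q(x)$. Therefore
$$L(s)+\epsilon^mq(2x)\le K(a,s)\le\min\big\{L(s)+q(x),\ U(s)-\epsilon^mc_1\min\{x,1\}\big\}.\tag{5.9}$$
Also $K(a,s)=U(s)$ when $a_1=0$.

*Bounded matrices.* Fix $M$ and let $R\to\infty$. We claim that $O(\Sigma)\ge t_\epsilon-o(1)$ uniformly over $\Sigma\in\mathcal S_M$. If $s_\Sigma(e_2)>s_\epsilon$, then $K_\Sigma(e_2)>U(s_\epsilon)$, and $O(\Sigma)>t_\epsilon$ by (5.7). Otherwise take
$$a=R^{-1/2}e_1+(1-R^{-1})^{1/2}e_2.$$
Then $s_\Sigma(a)\le s_\epsilon+o(1)$ and $x\ge\sqrt{R/M}$. So $K_\Sigma(a)\le L(s_\epsilon)+o(1)$ by (5.9), and the claim follows from (5.7) and $w<1$.

*A deeper matrix.* Put $y_o=\epsilon^mc_1$. Choose $\beta\in(0,1/(2s_\epsilon)]$ so small that
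$$u_1:=(1-\epsilon)^m+q\big(y_o/(2\beta s_\epsilon)\big)<U(s_\epsilon).$$
Then choose $s_1\in[s_\epsilon/2,s_\epsilon)$ so close to $s_\epsilon$ that
$$\ell_1:=L(s_1)+\epsilon^mq\big(4/(\beta s_\epsilon)\big)>L(s_\epsilon).$$
Let $\Sigma_R=s_1^2(I_p+\beta^2R^2e_1e_1^\top)$. With $y=\beta R|a_1|$ we have
$$s_{\Sigma_R}(a)=s_1\sqrt{1+y^2},\qquad x=\frac{y}{\beta s_1\sqrt{1+y^2}}\le\frac2{\beta s_\epsilon}.$$
Thus $K_{\Sigma_R}(a)\ge\ell_1$ for all $a$, by (5.9).

If $y\ge y_o$, then $x\ge y_o/(2\beta s_\epsilon)$, and (5.9) gives $K_{\Sigma_R}(a)\le u_1$. If $y<y_o$, then $\min\{x,1\}\ge y$. Since $U$ is concave with values in $[0,1]$, (5.9) gives
$$K_{\Sigma_R}(a)\le U(s_1)\sqrt{1+y^2}-y_oy\le U(s_1)+y^2/2-y_oy\le U(s_1).$$

So $K_{\Sigma_R}$ takes its values in a compact subinterval of $(L(s_\epsilon),U(s_\epsilon))$ which does not depend on $R$. By (5.6) and (5.7), $O(\Sigma_R)\le t_\epsilon-c$ with $c>0$ independent of $R$. For large $R$, no member of $\mathcal S_M$ is deepest. $\square$

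**Proof of Theorem 3.1.1:** Let $0<\epsilon<\epsilon_o$. Take $S,\delta$ from Lemma 5.1 and $c,d$ from Lemma 5.3, and reduce $\delta$ so that $\delta<c$. Suppose $O(\Sigma)\le\inf O+\delta$. Then $\lambda_{\max}(\Sigma)\le S^2$ by Lemma 5.1, and hence $\lambda_{\min}(\Sigma)>d^2$ by Lemma 5.3. This is (2.2), with constants independent of $p$. For continuous $k$ the function $O$ is lower semicontinuous, so it attains its infimum in $\mathcal S_M$.

It remains to prove breakdown above $\epsilon_o$. If $\epsilon_o^m=\alpha$, apply Lemma 5.4(i). Otherwise $\epsilon_o^m<\alpha$. Since $A(\epsilon)\le(1-\epsilon)^m$, we also have $\alpha\le(1-\epsilon_o)^m$. Hence $\epsilon_o<1/2$, and (2.3) forces $A(\epsilon_o)=\alpha$. In particular,
$$V_\epsilon(0)<\alpha<V_\epsilon(\infty)$$
at $\epsilon=\epsilon_o$, and by continuity for all slightly larger $\epsilon$. For these larger $\epsilon$ the root $s_\epsilon$ exists. It exceeds $\sigma_\epsilon$, because $V_\epsilon(\sigma_\epsilon)=A(\epsilon)<\alpha$. Thus $U(s_\epsilon)>(1-\epsilon)^m$, and Lemma 5.4(ii) applies. $\square$

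**Proof of Corollary:** Parts (i) and (iii) follow from (2.3), since $A(\epsilon)=1-(1+w)\epsilon$ when $m=1$, and $A(\epsilon)=(1-\epsilon)^m$ when $w=0$.

In (ii), $A(\epsilon)-\epsilon^2$ is continuous and strictly decreasing. It is positive at $\sqrt2-1$, because $A(\epsilon)>(1-\epsilon)^2/2$. From (5.4) and $\kappa_1\ge\kappa_2$ we get $\kappa_2(\sigma_\epsilon)\le(1-r^2)/(1+2r)$. Hence
$$\frac{A(\epsilon)-\epsilon^2}{(1-\epsilon)^2}\le\frac{2+2r-3r^2-4r^3}{2(1+2r)},$$
and the right side is negative at $\epsilon=0.433$. This locates $\bar\epsilon$. By (2.3), $\epsilon_o\le\bar\epsilon$ for all $\alpha$, and $\epsilon_o=\sqrt\alpha$ when $\alpha\le\bar\epsilon^{\,2}$. $\square$

**Proof of Theorem 3.2.1:** The breakdown half of the proof of Theorem 3.1.1 did not use continuity of $g$. This proves (i).

For (ii), let $0<\epsilon<\epsilon'<\epsilon_o$. With $w=1/2$, (5.7) shows that
$$t_\epsilon=2\min_s\max\{U_\epsilon(s)-\alpha,\ \alpha-L_\epsilon(s)\}.$$
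As $\epsilon$ grows, $L_\epsilon$ decreases, and $U_\epsilon$ increases because $\kappa_2\le\kappa_1\le1$. Hence $t_\epsilon\le t_{\epsilon'}$, and by Lemma 5.1,
$$U_\epsilon(s_\epsilon)\le U_{\epsilon'}(s_{\epsilon'})<(1-\epsilon')^m.$$
Letting $\epsilon'\uparrow\epsilon_o$, we obtain
$$L_\epsilon(s_\epsilon)=2\alpha-U_\epsilon(s_\epsilon)\ge2\alpha-(1-\epsilon_o)^m\ge\epsilon_o^m>\epsilon^m.$$
By Lemma 5.1 the depth resists $\epsilon$. $\square$

**Proof of Theorem 3.2.2:** Here $\epsilon_o=\min\{\alpha,(1-\alpha)/(1+w)\}$, $t_\epsilon=\epsilon$ and $L(s_\epsilon)=\alpha-(1-w)\epsilon$. Lemma 5.1 gives resistance below the stated minimum. That minimum is at most $1/3$, because the two numerators add up to $1$ and the two denominators to $3$. In view of Theorem 3.2.1(i), it remains to prove breakdown when $\alpha/(2-w)<\epsilon<\epsilon_o$.

Fix $M$. Choose $\eta\in(0,\epsilon/5)$ so small that $t=\epsilon-5\eta$ satisfies
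$$\alpha-(1-w)t<\epsilon-2\eta.$$
Put $u=\alpha+wt$. Then $\epsilon<u<1-\epsilon$, so there is an $s_o>0$ with $L(s_o)+\epsilon-\eta=u$. Choose $\phi\in(0,\pi/2)$ with $L(s_o/\cos\phi)\le L(s_o)+\eta$. Then choose $\rho>0$ with
$$\rho^2\cos^2\phi<s_o^2<\rho^2\cos^2\phi+M^{-1}\sin^2\phi.$$
Define
$$z=\rho e_1,\qquad b_\pm=\cos\phi\,e_1\pm\sin\phi\,e_2,\qquad y_\pm=R(\sin\phi\,e_1\mp\cos\phi\,e_2),$$
and let $F$ consist of $(1-\epsilon)F_o$, an atom of mass $\epsilon-2\eta$ at $z$, and atoms of mass $\eta$ at $y_+$ and $y_-$. Note that $b_\pm^\top y_\pm=0$.

*A nearly singular matrix with $O\le t$.* Let $\Sigma_R=zz^\top+R^{-1}I_p$. In every direction $|a^\top z|<s_{\Sigma_R}(a)$, so
$$K_{\Sigma_R}(a)\ge\epsilon-2\eta>\alpha-(1-w)t.$$
As $R\to\infty$, we have $s_{\Sigma_R}(a)=\rho|a_1|+o(1)$ uniformly in $a$. Say that $a$ *counts* $y_\pm$ if $|a^\top y_\pm|\le s_{\Sigma_R}(a)$. There are three cases.

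- If $a$ counts neither point, then $K_{\Sigma_R}(a)\le\epsilon-2\eta+L(\rho)+o(1)$.
- If $a$ counts exactly one, then $e_1=\cos\phi\,b_\pm+R^{-1}\sin\phi\,y_\pm$ gives $|a_1|\le\cos\phi+o(1)$. So $K_{\Sigma_R}(a)\le\epsilon-\eta+L(\rho\cos\phi)+o(1)$.
- If $a$ counts both, then $y_++y_-=2R\sin\phi\,e_1$ gives $a_1=o(1)$. So $K_{\Sigma_R}(a)\le\epsilon+o(1)$.

All three limits are less than $u$. Hence $O(\Sigma_R)\le t$ for large $R$.

*Every $\Sigma\in\mathcal S_M$ has $O(\Sigma)>t$.* Suppose first that $\Sigma-zz^\top$ is positive semidefinite. Then $\Sigma_{11}\ge\rho^2$ and $\Sigma_{22}\ge1/M$, so
$$s_\Sigma(b_+)^2+s_\Sigma(b_-)^2=2(\Sigma_{11}\cos^2\phi+\Sigma_{22}\sin^2\phi)>2s_o^2.$$
For one of these two directions, say $b$, we have $s_\Sigma(b)>s_o>|b^\top z|$. Therefore $K_\Sigma(b)>L(s_o)+\epsilon-\eta=u$, and $O(\Sigma)>t$.

Otherwise $\Sigma-zz^\top$ is indefinite, since its quadratic form is positive at $e_2$. Then there are arbitrarily close unit vectors at which this form has opposite signs. Between two such vectors, the contribution of $z$ to $K_\Sigma$ changes by $\epsilon-2\eta$. That of $y_\pm$ changes by at most $2\eta$, and that of $F_o$ by an arbitrarily small amount. By (5.5), $O(\Sigma)\ge\epsilon-4\eta>t$. $\square$

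**Proof of Remark 3.2.1:** Let $1/3<\epsilon<1/2$ and $z=Re_1$, and let $H$ be $F_o$ shifted by $z$. The function $G_a(x)=E\,\psi((Z+x)/s(F^a))$ is odd, and the estimating function is
$$\Psi(a,\theta)=-(1-\epsilon)G_a(a^\top\theta)+\epsilon G_a(a^\top(z-\theta)).$$
Thus $\sup_a|\Psi(a,z/2)|\le1-2\epsilon<\epsilon$.

Let $a_\pm=\pm R^{-1/2}e_1+(1-R^{-1})^{1/2}e_2$. The two projected distributions are mirror images, so $G_{a_+}=G_{a_-}$. The functions $G_a$ are equicontinuous, by continuity of translation of $f$ in $L^1$. They tend to $\pm1$ at $\pm\infty$ uniformly, because the scales are bounded. Hence
$$\Psi(a_+,\theta)-\Psi(a_-,\theta)\to2\epsilon\qquad(R\to\infty),$$
uniformly over bounded sets of $\theta$. On such a set $\sup_a|\Psi(a,\theta)|\ge\epsilon-o(1)$, so for large $R$ it contains no minimizer. $\square$

**Proof of Proposition 4.1:** Let $\Delta$ be the largest difference between $F_o$ and the empirical distribution of the $N$ original points, over all sets $\{x:a^\top x\in J\}$ with $J$ an interval. These sets form a class of VC dimension at most a constant times $p$. We use the Vapnik–Chervonenkis bound in its chained form, together with the bounded differences inequality (Devroye and Lugosi, 2001, Chapters 2–4). They give an absolute constant $C_o$ such that
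$$\Delta\le C_o\sqrt{(p+\nu)/N}$$
with probability at least $1-e^{-\nu}$. We work on this event.

Let $H$ be the empirical distribution of the added points, and put $F=(1-\epsilon)F_o+\epsilon H\in\mathcal N_{\epsilon_1}$. Every translate of $k(\cdot/s)$ is a mixture of indicators of intervals. So the sample version of $K$ differs from $K$ by at most $m\Delta+1/n$, where $1/n$ accounts for the omitted diagonal. With $w_o=\min\{w,1-w\}$, it follows that
$$\sup_\Sigma|O_n(\Sigma)-O(\Sigma,F)|\le\Delta':=(2\Delta+1/n)/w_o.$$

Take $M,\delta$ from Theorem 3.1.1 at level $\epsilon_1$. If $C$ is large, then $3\Delta'\le\delta$. By (2.2), every $\Sigma$ with $O_n(\Sigma)\le\inf O_n+\Delta'$ lies in $\mathcal S_M$. Since $O_n$ is lower semicontinuous, minimizers exist, and they all lie in $\mathcal S_M$.

We have $|K(a,s)-\kappa_m(s)|\le2\epsilon$, so $O(I_p,F)\le2\epsilon/w_o$. Also $|K_\Sigma(a)-\alpha|\le O(\Sigma,F)$ for all $\Sigma$. Hence, for every unit vector $a$,
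$$|\kappa_m(s_{\hat\Sigma}(a))-\kappa_m(1)|\le2\epsilon+2\epsilon/w_o+2\Delta'.$$
By concavity, the slopes of $\kappa_m$ on $[0,\sqrt M]$ are at least $\kappa_m(\sqrt M+1)-\kappa_m(\sqrt M)>0$. This bounds $|s_{\hat\Sigma}(a)-1|$, and hence $\|\hat\Sigma-I_p\|$, by a constant times $\epsilon+\Delta'$. Finally, $\|\hat\Sigma^{-1}-I_p\|\le M\|\hat\Sigma-I_p\|$. $\square$
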